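# The Cost of Mistrust with Many Data Producers: A Cube-Root Law for Binary Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair representation learning promises that whoever receives cleaned data cannot discriminate with it. That promise is made by one data producer. A data user can buy from many, and releases that are fair one at a time may be unfair together. We determine the worst-case cost of keeping the promise when each of $m$ producers holds one binary target that is balanced within each of two groups, and cleans it with independent randomness. Alone, any of these producers could publish its target unchanged.

Fix the group proportions and a limit $\tau\in(0,1)$ on the statistical parity available to a user who combines all the releases. If the cleaning rules are designed with knowledge of the joint distribution, the best average advantage over random guessing that can be guaranteed is $\Theta((\log m/m)^{1/3})$. Our scheme attains this rate without consulting the sensitive variable. The matching impossibility holds on a population where one producer holding all the data would lose almost nothing. If the dependence between the targets is unknown and $\tau<1/32$, the optimum is $\Theta(\sqrt{\tau/m}+1/m)$. Giving the producers a shared secret key then raises it to $\Theta(\tau+1/\sqrt{m\log(1/\tau)}+1/m)$.

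## 1 Introduction

An organization that makes decisions about people often obtains its data from someone else, which gives regulators a place to intervene. McNamara, Ong, and Williamson (2019) built a governance model on this observation. A *data producer* cleans the data, a *data user* makes decisions from it, and a *data regulator* checks that no use of the cleaned data can be very unfair. The benefit is that the user need not be trusted. The loss relative to a trusted user is the *cost of mistrust*.

Their running example is a credit bureau supplying a bank. A bank can consult several bureaus, however, and this breaks the guarantee. Suppose two bureaus each report a bit that is unbiased in both groups, and that the bits always agree in one group and always differ in the other. Each report is perfectly fair, yet together they reveal the applicant's group. The same problem arises inside one organization when a table is repaired column by column.

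Pooling the raw files would restore the single-producer setting, but competitors may be unwilling or forbidden to pool them. This paper asks how much accuracy survives when the files are cleaned separately and the guarantee must cover their combination.

### 1.1 Contributions of This Paper

The cost results concern the most favourable kind of producer, who knows its one binary target exactly. That target is balanced within each group, so all of the cost comes from combining releases.

**Scientific significance:** Fairness is known not to compose. We find the worst-case price of making it compose, up to constant factors, in three settings (Theorem 1). The main result concerns producers who know the joint distribution but share neither data nor randomness. For fixed tolerance and group proportions, the advantage they can guarantee has order $(\log m/m)^{1/3}$. This is polynomially better than the order $m^{-1/2}$ obtained from composition theorems for differential privacy.

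**Policy significance:** Certifying each producer's statistical parity is not enough. If each also certifies a small enough bound on the information it releases, the combination can be certified without any linked data (Theorem 4). Separate cleaning can nevertheless be very expensive. On some populations it turns almost perfect fair prediction into almost random guessing (Theorem 2).

**Novel technical results:** We prove impossibility results that allow arbitrary output spaces and access to the sensitive variable (Section 4), and give schemes that match them (Section 5). The main scheme lets a producer publish only if its target is not already predictable from the others. One such release is fair for every binary sensitive variable whose groups are not too small (Theorem 6).

Each theorem is followed by the idea of its proof. Appendix A summarizes the results, Appendix B proves them, and Appendix C works through an example.

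## 2 Background

Most guarantees for fair representations concern one producer. They include the bounds of McNamara, Ong, and Williamson (2019), finite-sample certificates (Gitiaux and Rangwala 2021; Jovanović et al. 2023), and the description of all signals independent of a protected attribute (Strack and Yang 2024). Lechner et al. (2021) show that no non-constant deterministic representation is fair for every data distribution. Feldman et al. (2015) repair each column separately. Johndrow and Lum (2019) obtain joint independence by conditioning each repair on earlier columns, which requires passing data between the repairs.

The closest work on combining fair components is by Dwork and Ilvento (2019), who show that fair classifiers can form unfair systems. Wang et al. (2021) give conditions under which fairness composes in recommender systems. In privacy, optimal composition is understood for differential privacy (Kairouz, Oh, and Viswanath 2015). Applied to our problem, it yields an advantage of order $\tau/\sqrt m$. Bai et al. (2026) show that constraints in the style of differential privacy are needed for Pufferfish guarantees to compose linearly. To our knowledge, the best accuracy of separately produced, jointly fair representations has not been determined. One endpoint is known in another guise: at $\tau=0$ our keyed problem is classical parity-oblivious multiplexing, whose optimal advantage is $1/m$ (Spekkens et al. 2009).

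Our proofs borrow the following ideas.

- The alternative between being predictable and being nearly independent underlies correlation rounding (Montanari 2008; Raghavendra and Tan 2012).
- Gaining a logarithm from hypercontractivity goes back to Kahn, Kalai, and Linial (1988).
- Testing a distribution against the square of a low-degree polynomial is familiar from coding bounds (see Navon and Samorodnitsky 2009).
- Paouris and Valettas (2018) use the inequality of Ehrhard (1983) to control convex functions of Gaussian vectors.
- Theorem 2 rests on the principle that a small codebook cannot imitate noise (Han and Verdú 1993).
- Theorem 3 uses a simple case of the Fourier tail phenomenon of Dinur et al. (2007).
- Theorem 4 is a second-moment calculation in the manner of Ingster and Suslina (2003).

## 3 One Data Producer vs Many Data Producers

### 3.1 Combined Releases

An individual has a sensitive variable $S\in\{0,1\}$, with $\pi_S:=\Pr(S=1)\in(0,1)$. Producer $i\in\{1,\dots,m\}$ holds a file $X_i$ on the individual and releases $Z_i$. The user receives $Z=(Z_1,\dots,Z_m)$. Logarithms are natural, and $\mathrm{TV}$ denotes total variation distance.

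**Definition 1 (Schemes).** *In a* separate scheme $f=(f_1,\dots,f_m)$, *producer $i$ draws $Z_i$ from a distribution $f_i(X_i)$ using its own independent randomness. In a* keyed scheme, *the producers may also use a common random key. The key is drawn afresh for each individual, is independent of that individual, and is hidden from the user.*

**Definition 2 (Statistical parity of a scheme).**

$$SP(f):=\sup_{0\le g\le 1}\big|\mathbb E[g(Z)\mid S=1]-\mathbb E[g(Z)\mid S=0]\big|.$$

*We call $f$ $\tau$-fair if $SP(f)\le\tau$.*

This is the total variation distance between the two groups' releases. It is the quantity in Theorem 5 of McNamara, Ong, and Williamson (2019), applied to everything the user can obtain.

### 3.2 The Cost of Combining Releases

**Definition 3 (Balanced population).** *A balanced population is a joint distribution of $S$ and targets $Y\in\{-1,1\}^m$ such that $\mathbb E[Y_i\mid S]=0$ for all $i$. The files are $X_i=(Y_i,S)$.*

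The targets may depend on one another in any way, and differently in the two groups. One may also read $Y_i$ as the decision of a trusted fair classifier that accepts half of each group.

**Definition 4 (Advantage).** *The advantage on target $i$ and the average advantage are*

$$\mathrm{Adv}_i(f):=\sup_{|g|\le1}\mathbb E[Y_i\,g(Z)]=\mathbb E\big|\mathbb E[Y_i\mid Z]\big|,\qquad \mathrm{Adv}(f):=\frac1m\sum_{i=1}^m\mathrm{Adv}_i(f).$$

A trusted user predicts $Y_i$ with no error and exact parity. Using $Z$, the least error probability is $(1-\mathrm{Adv}_i(f))/2$. The average cost of mistrust, measured as excess error under a fairness constraint, is therefore $(1-\mathrm{Adv}(f))/2$.

**Definition 5 (Guaranteed advantage).** *Let $P$ range over balanced populations with the given $\pi_S$. Define*

$$A_{\rm known}:=\inf_P\ \sup\{\mathrm{Adv}(f): f\text{ separate and }\tau\text{-fair on }P\},$$

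$$A_{\rm unknown}:=\sup\{\inf_P\mathrm{Adv}(f): f\text{ separate and }\tau\text{-fair on every }P\}.$$

*Define $A_{\rm key}$ as $A_{\rm unknown}$, with keyed schemes in place of separate ones.*

Throughout, write $\kappa:=(\log m/m)^{1/3}$.

**Theorem 1 (Optimal advantage with many producers).**

*(a) For fixed $\tau,\pi_S\in(0,1)$ there is $c>0$ such that, for all sufficiently large $m$,*

$$c\left(\frac{\log m}{m}\right)^{1/3}\le A_{\rm known}\le 12\left(\frac{\log m}{m}\right)^{1/3}.$$

*(b) For all $m\ge1$ and $0<\tau<1/32$, with absolute implied constants,*

$$A_{\rm unknown}=\Theta\Big(\sqrt{\tfrac{\tau}{m}}+\tfrac1m\Big),\qquad A_{\rm key}=\Theta\Big(\tau+\tfrac1{\sqrt{m\log(1/\tau)}}+\tfrac1m\Big).$$

*Proof idea.* Theorems 2 and 3 give the upper bounds, and Theorems 4–6 give the lower bounds. The term $1/m$ comes from letting one producer publish. The term $\tau$ comes from using the key to expose a $\tau$ fraction of individuals completely. □

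## 4 Costs of Separate Cleaning

### 4.1 Cost When the Dependence Is Known

Knowledge of the distribution cannot replace access to the other files.

**Theorem 2 (Pooled vs separate cleaning).** *For all sufficiently large $m$ and every $\pi_S$, there is a balanced population with the following properties.*

*(a) One producer holding $(Y,S)$ can achieve $SP=0$ and $\mathrm{Adv}\ge1-2\kappa$.*

*(b) Every separate scheme with $\mathrm{Adv}(f)\ge12\kappa$ has $SP(f)\ge1-3/\log m$.*

*Proof idea.* Give each group its own list of $2m^2$ random patterns. A pattern fixes about a $\kappa$ fraction of the targets and leaves the others independent. A producer holding all the files can resample the fixed targets. Separate producers cannot tell which targets are fixed. Once their total information exceeds order $\log m/\kappa$, the user can tell which list the pattern came from. Below that level, the advantage is at most of order $\kappa+\sqrt{\log m/(\kappa m)}=2\kappa$. □

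On this population the cost of mistrust tends to $0$ for one producer. For separate producers and any fixed $\tau<1$, it tends to its largest possible value, $1/2$.

### 4.2 Cost When the Dependence Is Unknown

**Theorem 3 (Limits without joint statistics).** *Let $0<\tau<1/32$, and let $f$ be $\tau$-fair on every balanced population. Evaluate $\mathrm{Adv}(f)$ on the population where $Y$ is uniform and independent of $S$.*

*(a) If $f$ is separate, then $\mathrm{Adv}(f)\le\max\{2/m,\ 12\sqrt{\tau/m}\}$.*

*(b) If $f$ is keyed, or is any randomized function of $(Y,S)$, then for an absolute constant $C$,*

$$\mathrm{Adv}(f)\le2\tau+\frac{C}{\sqrt{m\log(1/\tau)}}+\frac Cm .$$

*Proof idea.* For (a), compare independent targets with identical targets. For (b), consider the density of the user's error pattern. Fairness forces it to be close both to a bounded function and to an affine function, which limits its slope. □

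Together with Theorem 1(b), part (b) shows that when the dependence is unknown, pooling the files improves on a shared key by at most a constant factor.

## 5 Benefits of Separate Cleaning

### 5.1 Benefit When the Dependence Is Unknown

Our first guarantee holds for arbitrary files and needs no targets. Each producer reports two numbers determined by its own rule and its own data distribution. Write $\chi^2(\mu\|q):=\int(d\mu/dq-1)^2dq$.

**Theorem 4 (Composition of certificates).** *Let $f$ be a separate scheme, and let $q_{i,s}$ be the law of $Z_i$ given $S=s$. Suppose that for some distributions $q_i$,*

$$\chi^2(q_{i,s}\|q_i)\le u_i\ \text{ for both }s,\qquad \chi^2(f_i(x)\|q_i)\le c_i\ \text{ for all }x.$$

*Put $J:=\sum_ic_i$. Whatever the dependence between the files,*

$$SP(f)\le\Big(\sum_iu_i+e^J-1-J\Big)^{1/2}.$$

*Proof idea.* Expand each group's $\chi^2$ divergence from $\bigotimes_i q_i$. The first-order terms are bounded by the $u_i$, and the rest by products of the $c_i$. □

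If each release is exactly fair, we may take $q_i$ to be its law and $u_i=0$. Then $SP(f)\le J$ whenever $J\le1$. In particular, $m$ exactly fair releases that are each $\varepsilon$-locally differentially private have combined parity $O(m\varepsilon^2)$. Privacy alone gives $O(\sqrt m\,\varepsilon)$.

A key lets the producers cancel almost all of the interaction terms. Let $\mathrm{clip}(x):=\max(-1,\min(1,x))$.

**Theorem 5 (Benefit of a shared key).** *Let $0<\tau\le1/e$ and $a:=(2m\log(1/\tau))^{-1/2}$. Draw a key $R\in\{-1,1\}^m$ with*

$$\Pr(R=r)=2^{-m}\Big(1+\mathrm{clip}\big(a\textstyle\sum_ir_i\big)\Big),$$

*and release $Z_i=R_iY_i$. On every balanced population, $SP\le\tau$ and $\mathrm{Adv}_i\ge a/2$ for all $i$.*

*Proof idea.* Without clipping, the law of $Z$ would depend only on the means of the targets. Clipping changes the density by at most $\tau$ in $L_1$. □

### 5.2 Benefit When the Dependence Is Known

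**Definition 6 (Selective scheme).** *Given the law of $Y$ and $\alpha\in(0,1/2]$, a selected producer releases $Z_i=2\alpha Y_i+N_i$, where the $N_i$ are independent standard Gaussians. The other producers release nothing. Starting with no one selected, visit $i=1,\dots,m$ in turn:*

1. *If the producers selected so far give $\mathrm{Adv}\ge\alpha$, stop.*
2. *Otherwise, select producer $i$ exactly when those selected so far give $\mathrm{Adv}_i<\alpha$.*

Advantages are properties of the distribution. The selection is therefore made once, at design time, and the result is a separate scheme. Neither the design nor the releases use $S$.

**Theorem 6 (Fairness of the selective scheme).** *For all $\tau,\pi\in(0,1)$ there is $c>0$ with the following property. For every $m\ge2$ and every law of $Y$ on $\{-1,1\}^m$, the selective scheme with $\alpha=c\kappa$ has $\mathrm{Adv}\ge c\kappa$. It is $\tau$-fair for every binary $S$, jointly distributed with $Y$, whose groups both have probability at least $\pi$.*

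*Proof idea.* Let $L$ be the density of the release relative to pure noise. Each selected target is hard to predict from its predecessors. By hypercontractivity, after a truncation, polynomials of degree a small multiple of $\log m$ cannot distinguish the release from noise. The stopping rule bounds the gradient of $\sqrt L$, so $\sqrt L$ is itself close to such a polynomial. Testing $L$ against the square of that polynomial shows that $L$ is close to $1$. Each group's density is convex and at most $L/\pi$, and Ehrhard's inequality then forces it to be close to $1$ as well. □

If the stopping rule is omitted and $\alpha=cm^{-1/3}$, the same fairness guarantee holds for a suitable $c(\tau,\pi)>0$, and *every* target has advantage at least $\alpha$. This variant is also proved in Appendix B.6.

## 6 Conclusion

The guarantee of fair representation learning can be extended to users who buy from many producers. With one balanced binary target per producer, we have found the worst-case order of the advantage that remains. At a fixed small tolerance and with independent randomness, it is $m^{-1/2}$ when the dependence between files is unknown and $(\log m/m)^{1/3}$ when it is known.

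Some questions remain open. We have not determined the best dependence of the constant in Theorem 1(a) on $\tau$ and $\pi_S$. The selective scheme needs population advantages, and we do not claim that these can be computed or estimated efficiently. Our optimality results do not cover several targets per producer, noisy targets or disparate impact.

## A Summary of Problems, Costs and Benefits

Table 1: Guaranteed average advantage on balanced populations. The first row is for fixed $\tau$ and $\pi_S$. The other rows hold uniformly for $0<\tau<1/32$.

| Dependence | Randomness | Order of advantage | Impossibility | Scheme |
|---|---|---|---|---|
| Known | Independent | $(\log m/m)^{1/3}$ | Theorem 2 | Theorem 6 |
| Unknown | Independent | $\sqrt{\tau/m}+1/m$ | Theorem 3(a) | Theorem 4 |
| Unknown | Shared key | $\tau+1/\sqrt{m\log(1/\tau)}+1/m$ | Theorem 3(b) | Theorem 5 |

## B Theorem Proofs

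### B.1 Proof of Theorem 1 (Optimal Advantage with Many Producers)

*Proof.* For (a), the lower bound is Theorem 6 with $\pi=\min(\pi_S,1-\pi_S)$. The upper bound follows from Theorem 2(b) once $1-3/\log m>\tau$.

For (b), the upper bounds are Theorem 3. Each of the following schemes is $\tau$-fair on every balanced population.

- Only producer 1 publishes its target. Then $SP=0$ and $\mathrm{Adv}\ge1/m$.
- Each producer multiplies its target by an independent sign of mean $\sqrt{\tau/m}$, so $\mathrm{Adv}\ge\sqrt{\tau/m}$. Theorem 4 applies with $q_i$ uniform, $u_i=0$ and $c_i=\tau/m$, giving $SP\le(e^\tau-1-\tau)^{1/2}\le\tau$.
- With probability $\tau$ the key tells everyone to publish their targets, and otherwise no one publishes. Then $SP\le\tau$ and $\mathrm{Adv}\ge\tau$.
- The scheme of Theorem 5 gives $\mathrm{Adv}\ge(8m\log(1/\tau))^{-1/2}$.

The first two schemes are separate, and all four are keyed. Choosing the best available one gives the lower bounds. □

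### B.2 Proof of Theorem 2 (Pooled vs Separate Cleaning)

*Proof.* We use the Hellinger distance $h$, defined by $h^2(\mu,\nu):=1-\int\sqrt{d\mu\,d\nu}$. It is a metric satisfying $h^2\le\mathrm{TV}\le\sqrt2\,h$, and $1-h^2$ is multiplicative over product measures.

**Choosing the patterns.** Let $N=m^2$. For each $s\in\{0,1\}$, draw vectors $v^{s,1},\dots,v^{s,N}\in\{-1,0,1\}^m$. All entries are independent, and equal each of $1$ and $-1$ with probability $\kappa/2$. Let $\mathcal V_s$ be the list of these vectors and their negatives, so it has $2N$ entries.

A *profile* consists of weights $w_i\in\{0,1/m,\dots,1\}$ with $\kappa\sum_iw_i\ge48\log m$, together with maps $\sigma_i:\{-1,0,1\}\to\{-1,1\}$. There are at most $(8m+8)^m$ profiles. Given a profile, put

$$\mathrm{score}(v,v'):=\sum_iw_i\,\mathbf 1\{v_i=\sigma_i(v_i')\}.$$

Call $j$ *bad for $s$* if $\mathrm{score}(v,v')<12\log m$ for some $v\in\{v^{s,j},-v^{s,j}\}$ and some $v'\in\mathcal V_{1-s}$.

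Fix a profile and $s$, and condition on $\mathcal V_{1-s}$. Each score is a sum of independent variables in $[0,1]$, with mean $\mu\ge24\log m$. By the Chernoff bound, it falls below $\mu/2$ with probability at most $e^{-\mu/8}\le m^{-3}$. The indices are therefore bad independently, each with probability at most $4Nm^{-3}=4/m$.

Put $\varepsilon:=2/\log(m/4)$. The probability that at least $\varepsilon N$ indices are bad is at most

$$2^N(4/m)^{\varepsilon N}=(2/e^2)^{m^2}.$$

This still tends to zero after a union bound over $s$ and all profiles. By Chebyshev's inequality, with probability tending to one, at most a $2\kappa$ fraction of the entries in each list are nonzero. For large $m$ we can thus fix lists such that:

(i) in each list, at most a $2\kappa$ fraction of all entries are nonzero;

(ii) for every profile and each $s$, at most $\varepsilon N$ indices are bad.

**The population.** Given $S$, choose $V$ uniformly from $\mathcal V_S$. Set $Y_i=V_i$ where $V_i\ne0$, and make the other targets independent fair signs. Each list is closed under negation, so the population is balanced.

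**Part (a).** Given $(Y,S)$, the producer draws a pattern from the conditional law of $V$. It replaces the targets in the support of that pattern by fresh fair signs and releases the resulting vector. The drawn pattern has the same joint law with $(Y,S)$ as $V$. Hence the release is uniform given $S$, and its $i$th coordinate has correlation $\Pr(V_i=0)$ with $Y_i$. By (i), these correlations average at least $1-2\kappa$.

**Part (b).** Take any separate scheme. Given $(S,V)=(s,v)$, the release has the product law $Q_{s,v}=\bigotimes_iQ_{i,s,v_i}$. Here $Q_{i,s,\pm1}:=f_i(\pm1,s)$, and $Q_{i,s,0}$ is the average of these two laws. Put

$$t_{i,s}:=h^2(Q_{i,s,1},Q_{i,s,-1}),\qquad T_s:=\sum_it_{i,s}.$$

Revealing $(S,V)$ can only help the user. Given $(S,V)=(s,v)$ with $v_i=0$, the pair $(Y_i,Z_i)$ is independent of the other releases. The advantage on target $i$ is then $\mathrm{TV}(Q_{i,s,1},Q_{i,s,-1})\le\sqrt{2t_{i,s}}$. By (i) and Cauchy–Schwarz,

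$$\mathrm{Adv}(f)\le2\kappa+\max_s\sqrt{2T_s/m}.$$

If $\mathrm{Adv}(f)\ge12\kappa$, some $s$ therefore satisfies

$$T_s\ge50m\kappa^2=\frac{50\log m}{\kappa}\ge\frac{48\log m}{\kappa}+1.$$

Set $w_i=\lfloor mt_{i,s}\rfloor/m$. For each $b\in\{-1,0,1\}$, the triangle inequality provides a sign $\sigma_i(b)$ such that

$$h^2\big(Q_{i,s,\sigma_i(b)},\,Q_{i,1-s,b}\big)\ge t_{i,s}/4.$$

These choices form a profile. If $v\in\mathcal V_s$ comes from an index that is not bad, then for every $v'\in\mathcal V_{1-s}$,

$$\int\min(dQ_{s,v},dQ_{1-s,v'})\le\prod_i\big(1-h^2(Q_{i,s,v_i},Q_{i,1-s,v_i'})\big)\le e^{-\mathrm{score}(v,v')/4}\le m^{-3}.$$

Each group's release is an equal mixture of $2N$ product laws. By (ii), bad indices carry mass at most $\varepsilon$. For nonnegative numbers, $\min(\sum_ja_j,\sum_kb_k)\le\sum_{j,k}\min(a_j,b_k)$. Thus, for large $m$,

$$1-SP(f)\le\varepsilon+\frac{(2N)^2}{2N}\,m^{-3}=\varepsilon+\frac2m\le\frac3{\log m}.\qquad\square$$

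### B.3 Proof of Theorem 3 (Limits Without Joint Statistics)

*Proof.* Call a law on $\{-1,1\}^m$ *centred* if every coordinate has mean zero. Holding the other group's law fixed and using the triangle inequality gives:

$(\ast)$ For either group, any two centred laws of $Y$ produce releases within total variation distance $2\tau$.

**Part (a).** Revealing $S$ can only help the user, and the targets are independent. So for some $s$, the numbers $\beta_i:=\mathrm{TV}(f_i(1,s),f_i(-1,s))$ average at least $\mathrm{Adv}(f)$. Work in that group.

An optimal test $\psi_i(Z_i)\in\{-1,1\}$ has conditional mean $d_i+\beta_iY_i$ given $Y_i$, for some $|d_i|\le1$. Draw a sign $W_i$ with mean $(\psi_i(Z_i)-d_i)/2$. Given $Y$, the $W_i$ are independent with means $b_iY_i$, where $b_i:=\beta_i/2\le1/2$. With $B:=\sum_ib_i$ we have $\mathrm{Adv}(f)\le2B/m$, so we may assume $B\ge1$.

Let $x=\min(m^{-1/2},B^{-1})$ and $\theta=\arctan x$. When $Y$ is uniform, $\cos(\theta\sum_iW_i)$ has mean $\cos^m\theta$. When $Y$ is uniform on $\pm(1,\dots,1)$, its mean is

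$$\mathrm{Re}\prod_j(\cos\theta+\mathrm i\,b_j\sin\theta)=\cos^m\theta\,\big(1-x^2e_2+x^4e_4-\cdots\big),$$

where $e_k$ is the $k$th elementary symmetric polynomial in the $b_j$.

We have $(k+1)e_{k+1}\le Be_k$ and $xB\le1$. The terms therefore decrease in size, and $x^4e_4\le x^2e_2/12$. Also $\cos^m\theta=(1+x^2)^{-m/2}\ge e^{-1/2}$, and $e_2\ge(B^2-B/2)/2\ge B^2/4$. By $(\ast)$, the two means differ by at most $4\tau$, so

$$4\tau\ge\frac{11}{12}e^{-1/2}x^2e_2\ge\frac18\min(B^2/m,\,1).$$

Since $\tau<1/32$, this gives $B^2\le32\tau m$, and hence $\mathrm{Adv}(f)\le12\sqrt{\tau/m}$.

**Part (b).** Let $\hat Y\in\{-1,1\}^m$ be the user's optimal predictions for the uniform population. Work in a group where the average of $\mathbb E[Y_i\hat Y_i]$ is at least $\mathrm{Adv}(f)$. Products of vectors are coordinatewise. Densities and norms refer to the uniform measure on the cube.

Let $\rho$ be the density of $R:=Y\hat Y$ when $Y$ is uniform. For a law $D$, write $(D*\rho)(r):=\mathbb E_{V\sim D}\,\rho(Vr)$. We claim that

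$$\|D*\rho-1\|_1\le4\tau\quad\text{for every centred }D.\tag{1}$$

Take $V\sim D$ and an independent uniform $U$, and run the scheme and the predictor on $Y=UV$. Given $U$, this input is centred. By $(\ast)$, the pair $(U,\hat Y)$ is within $2\tau$ of an independent pair whose first component is uniform. So $U\hat Y$ is within $2\tau$ of uniform. But $U\hat Y=VR$, and $R$ is independent of $V$ because $Y$ is. This proves (1).

Averaging $\rho$ over permutations of the coordinates preserves (1). We may thus assume that $\rho$ is symmetric and that $\mathbb E R_i\ge\mathrm{Adv}(f)$ for every $i$.

Write $\rho=\rho_e+\rho_o$ for its even and odd parts, so that $|\rho_o|\le\rho_e$. Taking $D$ uniform on $\pm(1,\dots,1)$ gives $\|\rho_e-1\|_1\le4\tau$. Therefore $\psi:=\mathrm{clip}(\rho_o)$ satisfies

$$\|\psi-\rho_o\|_1\le\|(\rho_e-1)_+\|_1\le2\tau.$$

The function $\psi$ is odd and symmetric. Its degree-one Fourier part is $a\Sigma$, where $\Sigma(r):=\sum_ir_i$ and $a\ge\mathrm{Adv}(f)-2\tau$.

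Now let $D$ give mass $1/3$ to $(1,\dots,1)$, and mass $2/3$ to the law of independent signs with mean $-1/2$. This law is centred. Convolution with it multiplies Fourier coefficients of degree $j$ by $\frac13+\frac23(-\frac12)^j$, which is at least $1/4$ for odd $j\ge3$. Taking odd parts in (1) gives $\|D*\rho_o\|_1\le4\tau$, so $\|D*\psi\|_1\le6\tau$. Since $|D*\psi|\le1$,

$$\|\psi-a\Sigma\|_2^2\le16\|D*\psi\|_2^2\le96\tau.$$

As $|\psi|\le1$, it follows that under the uniform measure

$$\Pr(|a\Sigma|\ge2)\le96\tau.\tag{2}$$

For an integer $1\le k\le m$, split the coordinates into $k$ blocks, each of size at least $m/(2k)$. A sum of $n$ fair signs has fourth moment at most $3n^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt{n/2}$ with probability at least $1/24$. Hence

$$\Pr\big(\Sigma\ge\sqrt{km}/2\big)\ge24^{-k}.$$

If $\tau\le10^{-4}$, take $k=\min\{m,\lfloor\log(1/\tau)/\log576\rfloor\}\ge1$. Then $24^{-k}\ge\sqrt\tau>96\tau$, so (2) forces $|a|<4/\sqrt{km}$. If $\tau>10^{-4}$, Parseval's identity gives $|a|\le m^{-1/2}$. In both cases, $\mathrm{Adv}(f)\le2\tau+a$ yields the stated bound. □

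### B.4 Proof of Theorem 4 (Composition of Certificates)

*Proof.* Define

$$k_i(x,x'):=\int\Big(\frac{df_i(x)}{dq_i}-1\Big)\Big(\frac{df_i(x')}{dq_i}-1\Big)dq_i.$$

Cauchy–Schwarz gives $|k_i|\le c_i$. Let $X,X'$ be the files of two independent individuals from group $s$. Then $\mathbb E\,k_i(X_i,X_i')=\chi^2(q_{i,s}\|q_i)\le u_i$.

Let $Q_s$ be the law of $Z$ in group $s$, and let $q=\bigotimes_iq_i$. Since the releases are independent given the files,

$$\chi^2(Q_s\|q)=\mathbb E\prod_i\big(1+k_i(X_i,X_i')\big)-1\le\sum_iu_i+\prod_i(1+c_i)-1-J.$$

The last product is at most $e^J$. Apply $\mathrm{TV}(Q_s,q)\le\frac12\sqrt{\chi^2(Q_s\|q)}$ to both groups and use the triangle inequality. □

### B.5 Proof of Theorem 5 (Benefit of a Shared Key)

*Proof.* We use the notation of B.3. Let $\ell=a\Sigma$ and $v=a^2m=1/(2\log(1/\tau))\le1/2$. The function $1+\mathrm{clip}(\ell)$ is a density, because $\mathrm{clip}(\ell)$ is odd and bounded by $1$. Hoeffding's inequality gives

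$$\|\mathrm{clip}(\ell)-\ell\|_1\le\int_1^\infty2e^{-x^2/(2v)}dx\le2v\,e^{-1/(2v)}\le\tau.$$

If $Y$ has a centred law $D$, then $D*\ell=0$, and the release has density $1+D*(\mathrm{clip}(\ell)-\ell)$. Each group's release is thus within total variation distance $\tau/2$ of uniform, so $SP\le\tau$.

For all real $x$ we have $x\,\mathrm{clip}(x)\ge x^2-x^4/4$. Under the uniform measure, $\mathbb E\ell^2=v$ and $\mathbb E\ell^4\le3v^2$. By symmetry between the coordinates,

$$\mathrm{Adv}_i\ge\mathbb E R_i=\frac{\mathbb E_{\rm unif}[\ell\,\mathrm{clip}(\ell)]}{am}\ge\frac{v-3v^2/4}{am}\ge\frac a2.\qquad\square$$

### B.6 Proof of Theorem 6 (Fairness of the Selective Scheme)

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, and let $\Phi$ be the standard normal distribution function. Norms and $\mathbb E_\gamma$ refer to $\gamma$, while $\mathbb E$ and $\Pr$ refer to the actual release. We use three published facts. For the first two, see O'Donnell (2014, Chapters 9 and 11).

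- **Hermite expansion.** If $F$ is smooth, $F$ and $|\nabla F|$ lie in $L_2(\gamma)$, and $F_j$ is the degree-$j$ Hermite component of $F$, then $\mathbb E_\gamma|\nabla F|^2=\sum_jj\|F_j\|_2^2$.
- **Hypercontractivity.** A polynomial $q$ of degree at most $d$ satisfies $\|q\|_4\le3^{d/2}\|q\|_2$.
- **Ehrhard's inequality** (Ehrhard 1983). For closed convex sets $A,B$ of positive measure and $\lambda\in(0,1)$,

$$\Phi^{-1}\big(\gamma(\lambda A+(1-\lambda)B)\big)\ge\lambda\Phi^{-1}(\gamma(A))+(1-\lambda)\Phi^{-1}(\gamma(B)).$$

*Proof.* Assume $\alpha\le e^{-8}$, and set

$$r=2\alpha,\qquad\Lambda=\log(1/\alpha),\qquad\delta=\frac{m\alpha^3}{\Lambda},\qquad H=\alpha^{-1/4},\qquad d=\lfloor\Lambda/40\rfloor.$$

Then $9^d\le\alpha^{-1/16}$ and $d+1\ge\Lambda/40$. Assume also that $\delta\le1$. Step 7 chooses $c$ so that both assumptions hold.

**Step 1: The advantage.** A selected producer's target has advantage at least

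$$\mathbb E[Y_i\,\mathrm{sign}(Z_i)]=2\Phi(r)-1\ge r/2=\alpha.$$

Adding releases never lowers an advantage. So either the procedure stops with $\mathrm{Adv}\ge\alpha$, or it finishes with $\mathrm{Adv}_i\ge\alpha$ for every $i$. If no one is selected, then $SP=0$ and we are done.

Otherwise, $\mathrm{Adv}<\alpha$ just before the last selection. Replacing the last release by pure noise changes the joint law of $(Y,Z)$ by at most $r/2$ in total variation. It therefore changes each advantage by at most $r$. Hence the final scheme satisfies

$$\alpha\le\mathrm{Adv}\le3\alpha.\tag{3}$$

Relabel the selected producers as $1,\dots,n$, in order of selection. The selection rule says that

$$M_k:=\mathbb E[Y_k\mid Z_1,\dots,Z_{k-1}]\quad\text{satisfies}\quad\mathbb E|M_k|<\alpha.\tag{4}$$

**Step 2: The density is rarely large.** The first $k$ releases have the following density relative to Gaussian measure:

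$$L_k(z)=\mathbb E_Y\prod_{j\le k}e^{rY_jz_j-r^2/2}.$$

Put $L_0=1$ and $L=L_n$. Regarding $M_k$ as a function of $z_1,\dots,z_{k-1}$, we have

$$L_k=L_{k-1}\big(1+a(z_k)+M_k\,b(z_k)\big),$$

where $a(x):=e^{-r^2/2}\cosh(rx)-1$ and $b(x):=e^{-r^2/2}\sinh(rx)$. Under Gaussian measure, $a$ and $b$ are orthogonal and have mean zero, and

$$\|a\|_2^2=\cosh(r^2)-1\le r^4,\qquad\|b\|_2^2=\sinh(r^2)\le2r^2.$$

Apply the chain rule for relative entropy, bound each conditional term by the corresponding $\chi^2$ divergence, and use $M_k^2\le|M_k|$ with (4). This gives

$$\mathbb E_\gamma[L\log L]\le m(r^4+2r^2\alpha)\le9m\alpha^3=9\delta\Lambda.\tag{5}$$

Let $\Omega=\{z:\max_kL_k(z)>H\}$ and $p=\Pr(Z\in\Omega)$. Splitting $\Omega$ by the first index at which $L_k>H$ shows that $p\ge H\gamma(\Omega)$. By data processing, the relative entropy in (5) is at least

$$p\log H+(1-p)\log(1-p)\ge p(\log H-1)\ge p\Lambda/8.$$

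Therefore

$$p\le72\delta.\tag{6}$$

**Step 3: The square root of the density is close to a low-degree polynomial.** Let $F=\sqrt L$, so that $\|F\|_2=1$. Let $G$ be its orthogonal projection onto polynomials of degree at most $d$. Since $\partial_i\log L(z)=r\,\mathbb E[Y_i\mid Z=z]$, inequality (3) gives

$$\mathbb E_\gamma|\nabla F|^2=\frac{r^2}4\sum_{i\le n}\mathbb E\big[\mathbb E[Y_i\mid Z]^2\big]\le\alpha^2\cdot3m\alpha=3\delta\Lambda.$$

By the Hermite expansion,

$$\|F-G\|_2^2\le\frac{3\delta\Lambda}{d+1}\le120\delta.\tag{7}$$

Also $\|G\|_2\le1$, and hypercontractivity gives $\|G^2\|_2=\|G\|_4^2\le3^d$.

**Step 4: The polynomial $G^2$ cannot detect the stopped density.** Put $W_k=L_{k-1}\mathbf 1\{\max_{j<k}L_j\le H\}$, and define

$$L^*=1+\sum_kW_k\,a(z_k)+\sum_kW_kM_k\,b(z_k).$$

This is the sequence $L_k$ stopped when it first exceeds $H$. Thus $L^*\ge0$ everywhere and $L^*=L$ outside $\Omega$. We bound the contribution of each sum to $\mathbb E_\gamma[L^*G^2]$.

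The terms of the first sum are orthogonal, and $\mathbb E_\gamma W_k^2\le H$. By Cauchy–Schwarz, its contribution is at most

$$3^d\sqrt{mHr^4}=4\cdot3^d\alpha^{3/8}\sqrt{m\alpha^3}\le4\alpha^{1/8}\sqrt{\delta\Lambda}.$$

For the second sum, (4) gives $\mathbb E_\gamma|W_kM_k|\le\alpha$. Since $|W_kM_k|\le H$,

$$\|W_kM_k\|_{4/3}\le\alpha^{3/4}H^{1/4}.$$

Let $q_k=\mathbb E_\gamma[b(z_k)G^2\mid z_1,\dots,z_{k-1}]$. This is a polynomial of degree at most $2d$, so $\|q_k\|_4\le3^d\|q_k\|_2$.

Let $\Delta_k$ be the $k$th martingale difference of $G^2$ as the coordinates are revealed in order. Because $b$ has mean zero, $q_k=\mathbb E_\gamma[b(z_k)\Delta_k\mid z_1,\dots,z_{k-1}]$. Hence $\|q_k\|_2\le\sqrt2\,r\|\Delta_k\|_2$. The $\Delta_k$ are orthogonal, so

$$\sum_k\|q_k\|_2\le\sqrt{2m}\,r\,\|G^2\|_2\le\sqrt{2m}\,r\,3^d.$$

By Hölder's inequality, the second sum contributes

$$\sum_k\mathbb E_\gamma[W_kM_kq_k]\le\alpha^{3/4}H^{1/4}9^d\sqrt{2m}\,r\le3\alpha^{1/8}\sqrt{\delta\Lambda}.$$

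For $\Lambda\ge8$ we have $7e^{-\Lambda/8}\sqrt\Lambda\le8$. Adding the contributions to $\mathbb E_\gamma G^2\le1$ gives

$$\mathbb E_\gamma[L^*G^2]\le1+8\sqrt\delta.\tag{8}$$

**Step 5: The release is close to pure noise.** Let $u=FG\,\mathbf 1_{\Omega^c}$. Then $L-u=L\mathbf 1_\Omega+F(F-G)\mathbf 1_{\Omega^c}$, so (6) and (7) give

$$\|L-u\|_1\le72\delta+\sqrt{120\delta}\le83\sqrt\delta.$$

In particular, $\mathbb E_\gamma u\ge1-83\sqrt\delta$. Since $u^2\le L^*G^2$, inequality (8) yields

$$\mathbb E_\gamma(u-1)^2\le8\sqrt\delta+166\sqrt\delta=174\sqrt\delta.$$

It follows that $\|L-1\|_1\le83\sqrt\delta+\sqrt{174}\,\delta^{1/4}\le100\delta^{1/4}$. As $L$ has mean $1$,

$$\mathbb E_\gamma(L-1)_+\le\varepsilon:=50\delta^{1/4}.\tag{9}$$

**Step 6: Each group's release is close to pure noise.** Suppose $\varepsilon<1/2$, and put $t=\Phi^{-1}(1-\varepsilon)>0$. Fix a group $s$ of probability at least $\pi$. Its release has density

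$$K(z)=\mathbb E\Big[\prod_{j\le n}e^{rY_jz_j-r^2/2}\,\Big|\,S=s\Big].$$

This function is convex and positive, has Gaussian mean $1$, and satisfies $K\le L/\pi$. Define

$$\varphi(x):=\inf\{y:\gamma(K\le y)\ge\Phi(x)\}.$$

Then $\varphi$ is nonnegative and nondecreasing. For a standard normal $\xi$, the variable $\varphi(\xi)$ has the law of $K$ under $\gamma$.

The function $\varphi$ is also convex. To see this, take $A=\{K\le\varphi(x)\}$ and $B=\{K\le\varphi(x')\}$. These are closed convex sets with measures at least $\Phi(x)$ and $\Phi(x')$. On $\lambda A+(1-\lambda)B$, we have $K\le\lambda\varphi(x)+(1-\lambda)\varphi(x')$. By Ehrhard's inequality, that set has measure at least $\Phi(\lambda x+(1-\lambda)x')$, as required.

From (9) we obtain $\mathbb E(\varphi(\xi)-1/\pi)_+\le\varepsilon/\pi$. Since $\Pr(\xi\ge t)=\varepsilon$, this forces $\varphi(t)\le2/\pi$. By convexity and nonnegativity, all slopes of $\varphi$ on $(-\infty,t/2]$ are then at most $4/(\pi t)$. Splitting at $\xi=t/2$ gives

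$$\mathbb E|\varphi(\xi)-\varphi(0)|\le\frac4{\pi t}+\frac{\Pr(\xi>t/2)+\varepsilon}{\pi}\le\frac6{\pi t},$$

where we used $\Pr(\xi>x)\le1/(2x)$ for $x>0$.

Because $\mathbb E\varphi(\xi)=1$, the triangle inequality gives $\frac12\|K-1\|_1\le\mathbb E|\varphi(\xi)-\varphi(0)|$. Applying this to both groups,

$$SP\le\frac{12}{\pi\,\Phi^{-1}(1-\varepsilon)}.\tag{10}$$

**Step 7: Choosing the constant.** Let $\alpha=c\kappa$ with $c\le e^{-8}$. Since $\log m\le\sqrt m$, we have $\Lambda\ge\frac16\log m$, and so $\delta\le6c^3$. Choose $c$ small enough that $\varepsilon<1/2$ and the right side of (10) is at most $\tau$. This choice depends only on $\tau$ and $\pi$. Step 1 gives $\mathrm{Adv}\ge c\kappa$. □

**The variant without stopping.** Without the stopping rule, Step 1 gives $\mathrm{Adv}_i\ge\alpha$ for every $i$. Inequalities (4) and (5) do not use that rule. For $\alpha=cm^{-1/3}$, inequality (5) and Pinsker's inequality give $\mathbb E_\gamma(L-1)_+\le\sqrt{9c^3/2}$. Step 6 applies with this value of $\varepsilon$, so $SP\le\tau$ for small enough $c(\tau,\pi)$. □

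## C An Example with Two Producers

Let $Y_1$ be a fair sign independent of $S$. Let $Y_2=Y_1$ when $S=0$, and $Y_2=-Y_1$ when $S=1$. Publishing either target alone gives $SP=0$, while publishing both gives $SP=1$.

Suppose the producers release $Z_i=R_iY_i$, where the signs $R_i$ are independent of $(Y,S)$. Then

$$\Pr(Z=z\mid S=s)=\tfrac14\big(1+(-1)^sz_1z_2\,\mathbb E[R_1R_2]\big),$$

so $SP=|\mathbb E[R_1R_2]|$.

Independent signs of mean $\alpha$ give advantage at least $\alpha$ and $SP=\alpha^2$. This is the quadratic behaviour of Theorem 4. With a key, let $R$ equal $(1,1)$ with probability $1/2$, and each of $(1,-1)$ and $(-1,1)$ with probability $1/4$. Then $\mathbb E R_i=1/2$ and $\mathbb E[R_1R_2]=0$. The user can predict each target with accuracy $3/4$, and the combined release is exactly fair.
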